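# A Polynomial-Time Estimator for Finite Skew-Laplace-Normal Mixtures with Slightly Separated Locations

Claude

*Autonomous unpublished manuscript*

Penalized likelihood keeps the scale and skewness estimates of a Skew-Laplace-Normal mixture from degenerating, but its theory fixes the number of components and does not say how to find the maximizer. We construct an estimator whose cost is polynomial in both the number of components and the dimension. Suppose that the dimension is at most $K$, every weight is at least $1/K$, and any two locations differ by at least $1/K$ times the larger of the two scales. Then $K^{O(1)}$ observations determine the number of components, every weight to within $1/K$, and every component to within $1/K$ in total variation. The scale matrices and skewness vectors are unknown, vary between components, and are otherwise unrestricted. The number of real-arithmetic operations is polynomial in the sample size and in the logarithm of a condition number. For general normal scale mixture kernels under the same conditions, the number of components can be found from polynomially many observations exactly when the latent scale has polynomial mass near zero. This excludes the normal and $t$ kernels. Finally, for univariate Skew-Laplace-Normal mixtures with bounded parameters, $p\ge5$ comparable weights and locations at least $\Delta\le1/p$ apart, the minimax parameter error has exact order $\min\{1,p\sqrt{\log p/(n\Delta^7)}\}$.

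**Keywords:** Skew-Laplace-Normal mixtures, polynomial-time estimation, windowed characteristic function, minimax rate, non-regularity

## INTRODUCTION

Mixtures with skewed components are used to cluster data whose groups are asymmetric. The best-known component is the skew-normal law of Azzalini [1]. Replacing its normal kernel by a Laplace kernel gives the Skew-Laplace-Normal (SLN) density

$$\frac1\omega e^{-|y-\xi|/\omega}\,\Phi\Big(\alpha\frac{y-\xi}{\omega}\Big),\qquad y\in\mathbb R. \tag{1}$$

Doğru and Arslan [2] fitted SLN mixtures by the EM algorithm. The likelihood is unbounded as a scale tends to zero, and the skewness estimates can diverge. Wu and Yang [3] proposed a penalty against both effects, studied consistency for a fixed number of components, and gave a penalized EM algorithm. Their aim was to estimate every component without constraining its scale or skewness. Two questions remain. How many observations does this take when there are many components? Can an accurate estimate be computed?

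We treat these questions in every dimension. Let $R>0$ be a random variable independent of $Z\sim N(0,I_d)$. For a positive definite matrix $\Sigma$, let $g_\Sigma$ be the density of $R\Sigma^{1/2}Z$. A component has density

$$f(y;\xi,\Sigma,\eta)=2g_\Sigma(y-\xi)\,\Phi\{\eta^T(y-\xi)\},\qquad y\in\mathbb R^d, \tag{2}$$

and a mixture with parameter $G$ has density

$$f_G=\sum_{j=1}^p\pi_jf_j,\qquad f_j=f(\cdot\,;\xi_j,\Sigma_j,\eta_j). \tag{3}$$

We speak of the *gamma model* when $R^2/2$ has the gamma law with unit scale and a known shape $\nu\ge1$. Then $g_\Sigma$ has characteristic function $(1+t^T\Sigma t)^{-\nu}$. The SLN model is the case $\nu=1$, in which $g_\Sigma$ is the symmetric multivariate Laplace density [4]. For $d=1$ it reduces to (1), with $\Sigma=\omega^2$ and $\eta=\alpha/\omega$.

For normal components both questions have discouraging answers. Mixtures with arbitrary covariances can be learned in polynomial time when $p$ is fixed [5–7]. However, the necessary sample size is exponential in $p$ even on the line [6], and statistical query algorithms have cost $d^{\Omega(p)}$ [8]. In the minimax rates of Nguyen, Le, Rinaldo and Ho [9], the power of the separation grows linearly with $p$.

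The closest positive results use Fourier methods. Qiao et al. [10] treated location mixtures at a cost exponential in $d$. Kalavasis, Kothari, Li and Zampetakis [11] obtained a cost polynomial in $d$, $p$ and the inverse separation when the characteristic function decays slowly, as it does for the Laplace law. In both results the components to be recovered are translates of one known law. In [11], division by its characteristic function leaves a sparse Fourier problem. No such division is available in (3), where each component has its own unknown $\Sigma_j$ and $\eta_j$.

We prove that the full model (3) is nevertheless polynomially learnable for gamma kernels, provided that the weights and the relative separations of the locations are at least inverse polynomial. The sample size does not depend on how small or ill-conditioned the scale matrices are, or on how large the skewness is.

The reason is that each projected component is smooth away from its location, with bounds that are uniform in all its parameters. A high-frequency Fourier transform over a window around one location therefore sees only that component. By skew-symmetry, the real part of what it sees is free of the skewness.

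Several tools are borrowed. Isolating a singularity by a windowed Fourier transform is standard in microlocal analysis [12], and the benefit of slow Fourier decay is the insight of [11]. We also use nearby projections [5], selection of the shortest significant intervals [13], recursive preconditioning [14], averaging of signs [15], and one-sided polynomial fits [16].

The next section gives the lemmas and conditions. We then state the three theorems and describe the algorithms. All proofs are in the Appendix.

## PRELIMINARIES

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\mathrm{TV}$ for total variation distance. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on the law of $R$. An *operation* is a real-arithmetic operation, a comparison, an evaluation of an elementary function or matrix square root, or a standard normal draw.

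### Technical Lemmas

Let $Y\sim f_G$ and $t\ne0$. The projection $t^TY$ has law $Q=\sum_k\pi_kQ_k$, where $Q_k$ is the law of $\mu_k+X_k$ and $\mu_k=t^T\xi_k$. Put $\sigma_k^2=t^T\Sigma_kt$, and let $\varphi_k$ be the characteristic function of $X_k$. A constant added to the projection is absorbed into the $\mu_k$.

**Lemma 1.** For any law of $R$, the variable $|X_k|$ is distributed as $\sigma_kR|Z_1|$. Hence $\operatorname{Re}\varphi_k(\tau)=E\exp(-R^2\sigma_k^2\tau^2/2)$. The density $g$ of $X_k$ satisfies

$$|g^{(m)}(x)|\le C_m|x|^{-m-1},\qquad x\ne0,\quad m=0,1,\dots, \tag{4}$$

where $C_m$ depends only on $m$.

Fix an even $C^\infty$ function $\chi$, built from elementary functions, that equals 1 on $[0,2]$, decreases on $[2,3]$, and vanishes beyond 3. For $b\in\mathbb R$, $h>0$ and $L\ge1$, define the windowed characteristic function

$$\Psi_Q(b,h,L)=\int e^{iL(z-b)/h}\,\chi\Big(\frac{z-b}{h}\Big)\,dQ(z).$$

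**Lemma 2.** For each integer $M\ge1$ there is a constant $C_M$, depending only on $M$, with the following properties.

(a) If $|\mu_k-b|\ge4h$, then $|\Psi_{Q_k}(b,h,L)|\le C_ML^{-M}$.

(b) If $|\mu_k-b|\le h$, then $|\Psi_{Q_k}(b,h,L)-e^{iL(\mu_k-b)/h}\varphi_k(L/h)|\le C_ML^{-M}$.

(c) If the distribution functions of $Q$ and $\hat Q$ differ by at most $\delta$, then $|\Psi_Q-\Psi_{\hat Q}|\le8L\delta$.

The next lemma controls the skewness uniformly, up to infinite values. For a unit vector $e$ and $0\le\theta<\pi/2$, let $F_{e,\theta}$ be the law with density $f(\cdot\,;0,I_d,e\tan\theta)$. Put $T_{e,\theta}(t)=\int\sin(t^Tx)\,dF_{e,\theta}(x)$.

**Lemma 3.** In the gamma model,

$$\mathrm{TV}(F_{e,\theta},F_{e',\theta'})\le C(|e-e'|+|\theta-\theta'|). \tag{5}$$

For $\theta'\le\theta$ we also have

$$\operatorname{sgn}(e^Tt)\{T_{e,\theta}(t)-T_{e,\theta'}(t)\}\ge c\,|e^Tt|\,(1+|t|)^{-2\nu-3}(\theta-\theta')^2. \tag{6}$$

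### Conditions on the Mixture

Let $\omega_j^2$ be the largest eigenvalue of $\Sigma_j$, and let $K\ge2$ be an integer.

**Condition 1.** $d\le K$, and $\pi_j\ge1/K$ for all $j$.

**Condition 2.** $|\xi_j-\xi_k|\ge\max(\omega_j,\omega_k)/K$ for all $j\ne k$.

**Condition 3.** There are $c,\gamma>0$ such that $P(R\le r)\ge cr^\gamma$ for $0<r\le1$.

Let $\Gamma_K$ be the class of mixtures satisfying Conditions 1 and 2. It allows up to $K$ components, and they may overlap almost completely. Every mixture with positive weights and distinct locations belongs to $\Gamma_K$ for some $K$. Condition 3 concerns only the kernel. The gamma model satisfies it with $\gamma=2\nu$.

## ESTIMATION WITH MANY COMPONENTS

### Estimation When Scale and Skewness Are Unrestricted

**Theorem 1.** In the gamma model, and in particular for SLN mixtures, there are a constant $C=C(\nu)$ and a randomized algorithm with the following property.

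Let $G\in\Gamma_K$ and $n\ge K^C$. Draw $n$ independent observations from $f_G$, and allow any $nK^{-C}$ or fewer of them to be replaced by arbitrary points. The algorithm receives $K$ and the resulting data $Y_1,\dots,Y_n$. With probability at least $1-1/K$, it returns exactly $p$ weights $\hat\pi_j$ and components $\hat f_j=f(\cdot\,;\hat\xi_j,\hat\Sigma_j,\hat\eta_j)$. After relabelling, each of

$$|\hat\pi_j-\pi_j|,\qquad |\Sigma_j^{-1/2}(\hat\xi_j-\xi_j)|,\qquad \|\Sigma_j^{-1/2}\hat\Sigma_j\Sigma_j^{-1/2}-I_d\|_F,\qquad \mathrm{TV}(\hat f_j,f_j)$$

is at most $1/K$ for every $j$. On the same event, the algorithm uses at most $n^C\log(2+\kappa)$ operations, where

$$\kappa=\frac{\max_i|Y_i|}{\min_j\lambda_{\min}(\Sigma_j)^{1/2}}.$$

The exponent $C$ depends on neither $p$ nor $d$. We measure the skewness error through total variation because the component converges as $\eta_j$ tends to infinity along a ray, so $\eta_j$ itself cannot be estimated uniformly.

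### Estimation When the Kernel Is a General Normal Scale Mixture

The next theorem identifies the kernels for which even the number of components can be found at polynomial cost.

**Theorem 2.** Let $R$ be any positive random variable.

(a) Suppose that Condition 3 holds. There are a constant $C$ and a randomized algorithm which, given $K$ and $n\ge K^C$ observations from any $G\in\Gamma_K$, returns $p$ with probability at least $1-1/K$ in at most $n^C$ operations.

(b) Suppose that Condition 3 fails. For every $C$ there are arbitrarily large $K$ and univariate mixtures $G,G'\in\Gamma_K$, with unit scales and zero skewness, such that:

- they have different numbers of components;
- every location of $G$ is at least $3/K$ from every location of $G'$;
- their samples of any size $n\le K^C$ are within $1/K$ in total variation.

Condition 3 fails for the normal, $t$, slash and contaminated normal kernels. Thus Theorem 1 has no analogue for the skew-normal or skew-$t$ family, or for any other family containing the translates of one of these kernels.

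### The Exact Rate When $d=1$ and the Parameters Are Bounded

Let $\mathcal G(p,\Delta)$ be the class of $p$-component mixtures of (1) with

$$\xi_j\in[0,1],\quad \xi_{j+1}-\xi_j\ge\Delta,\quad p\pi_j\in[\tfrac14,4],\quad \omega_j\in[\tfrac12,2],\quad |\alpha_j|\le1.$$

We use the loss

$$\ell(G,G')=\max_j\{|\xi_j-\xi_j'|+|\omega_j-\omega_j'|+|\alpha_j-\alpha_j'|+p|\pi_j-\pi_j'|\}.$$

**Theorem 3.** There are absolute constants $c,C>0$ such that, for all $p\ge5$, $0<\Delta\le1/p$ and $n\ge1$,

$$c\min(1,\rho)\le\inf_{\hat G}\sup_{G\in\mathcal G(p,\Delta)}E\,\ell(\hat G,G)\le C\min(1,\rho),\qquad \rho=p\sqrt{\frac{\log p}{n\Delta^7}}.$$

Given $p$ and $\Delta$, the upper bound is attained in time polynomial in $n$ and $p$. The lower bound holds separately for the scale, skewness and weight terms of the loss.

The power of $\Delta$ is the same for every $p\ge5$. When $\Delta=1/p$, order $p^9\log p$ observations are necessary and sufficient for a small fixed error.

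## THE ALGORITHMS

### Two Routines on the Line

Both routines receive numbers $z_1,\dots,z_n$ with empirical law $\hat Q$. Call the interval $[b-4h,b+4h]$ *$B$-flagged* if

$$|\Psi_{\hat Q}(b,h,B)|\ge B^{-3\gamma-2}.$$

**Scan$(B)$.** Examine all pairs $b=z_i$ and $h=|z_i-z_{i'}|/B>0$. Go through the $B$-flagged intervals in order of increasing length, and keep each one that is disjoint from those already kept. Return their centres.

**Read$(b_0,B)$.** Put $B'=B^{M+1}$ and $h=1/B'$, where $M=M(\nu)$ is a large integer. Find $b\in b_0+h\mathbb Z$ with $|b-b_0|\le2$ whose interval is $B'$-flagged. Set $x_l=\{\operatorname{Re}\Psi_{\hat Q}(b,1,lB)\}^{-1/\nu}$ for $l=1,2$, and return

$$\hat\mu=b,\qquad \hat\pi=\Big(\frac{4x_1-x_2}{3}\Big)^{-\nu},\qquad \hat\sigma^2=\frac{x_2-x_1}{B^2(4x_1-x_2)}. \tag{7}$$

Return zeros if any step is undefined.

**Lemma 4.** Assume Condition 3. There is a constant $C$ such that the following holds whenever $B\ge C$ and the distribution function of $\hat Q$ is within $B^{-C}$ of that of a projected mixture $Q$.

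(a) Suppose that all $\pi_j\ge1/B$, and that $|\mu_j-\mu_k|\ge50\sigma_j/B$ for all $j\ne k$. Then Scan$(B)$ returns exactly $p$ points, and after relabelling $|\hat\mu_j-\mu_j|\le12\sigma_j/B$.

(b) In the gamma model, suppose that one index $j$ satisfies $\pi_j\ge1/B$, $\sigma_j\le B$, $|\mu_j-b_0|\le1$, and $|\mu_k-\mu_j|\ge10$ for all $k\ne j$. Then Read$(b_0,B)$ returns $\mu_j$, $\pi_j$ and $\sigma_j^2$, each to within $1/B$.

### The Estimator for Theorem 1

Since $\Gamma_K$ increases with $K$, we may assume that $K$ exceeds any fixed constant. Put

$$N=2K+1,\quad \beta=6\nu+9,\quad B_3=K^6,\quad B_2=B_3^{2\beta+16},\quad \varepsilon=B_2^{-\beta-8},\quad B_1=K^4/\varepsilon.$$

**Step 1: number of components.** Draw $u\sim N(0,I_d)$ and apply Scan$(K^9)$ to the numbers $u^TY_i$. The number of returned points $\hat\mu_j$ estimates $p$. Let $D_j$ be the smaller of $\min_{k\ne j}|\hat\mu_j-\hat\mu_k|$ and the range of the projected sample. Run Steps 2–4 for each $j$, with

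$$a=60Nu/D_j,\qquad b_0=60N\hat\mu_j/D_j.$$

**Step 2: weight, location and scale.** For vectors $\zeta,v$ and an integer $x$, apply Read$(b_0,B_1)$ to

$$z_i=(a+xv)^TY_i-xv^T\zeta.$$

Write $\hat\mu(x)$ and $\hat\sigma^2(x)$ for the outputs, and let $\hat\pi_j$ be the weight returned at $x=0$. Estimate $v^T(\xi_j-\zeta)$ and $v^T\Sigma_jv$ by the medians, over $x=1,\dots,N$, of

$$\frac{\hat\mu(x)-\hat\mu(-x)}{2x}\qquad\text{and}\qquad\frac{\hat\sigma^2(x)+\hat\sigma^2(-x)-2\hat\sigma^2(0)}{2x^2}. \tag{8}$$

Start with $\zeta=0$ and $A=16\max_i|Y_i|^2I_d$, and repeat the following round.

1. Use (8) with $v=A^{-1/2}s/(4N)$, where $s$ runs over the coordinate vectors and the sums of two distinct coordinate vectors.
2. By linearity and polarization, obtain estimates $\zeta'$ of $\xi_j$ and $\Sigma'$ of $\Sigma_j$.
3. If $\Sigma'\succeq A/4$, stop with $(\hat\xi_j,\hat\Sigma_j)=(\zeta',\Sigma')$. Otherwise replace $(\zeta,A)$ by $(\zeta',\Sigma'+2\varepsilon A)$.

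**Step 3: direction of skewness.** For $u\in\mathbb R^d$, let $\hat Q_u$ be the empirical law of $u^T\hat\Sigma_j^{-1/2}(Y_i-\hat\xi_j)$. Put

$$\hat T_B(u)=\operatorname{Im}\Psi_{\hat Q_u}(0,1/B,B)/\hat\pi_j.$$

Average $u\operatorname{sgn}\hat T_{B_2}(u)$ over $\lceil B_2\rceil$ new standard normal vectors. Normalize the average to a unit vector $\hat e$, chosen arbitrarily if the average is zero.

**Step 4: size of skewness.** Draw one more standard normal vector $u$. Choose $\hat\theta$ on a grid of mesh $B_3^{-\beta-3}$ in $[0,\pi/2)$ to minimize

$$|T_{\hat e,\theta}(B_3^2u)-\hat T_{B_3}(u)|,$$

computing $T$ to accuracy $B_3^{-\beta-3}$. Return $\hat\eta_j=\hat\Sigma_j^{-1/2}\hat e\tan\hat\theta$.

### The Estimator for Theorem 3

If $\rho>1$, return a fixed member of $\mathcal G(p,\Delta)$. Otherwise put $h=c_0\Delta$, where $c_0$ is a small absolute constant. Let $E_i=[ih,(i+1)h)$, and let $\hat P$ be the empirical law.

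**Step 1: find the kinks.** For $0\le i\le1/h$, mark $E_i$ if

$$\hat P(E_{i-1})-2\hat P(E_i)+\hat P(E_{i+1})\le-\frac{h^2}{64p}.$$

If the marked cells do not form exactly $p$ runs, return the fixed member. Otherwise let $b_1<\dots<b_p$ be the left endpoints of the runs.

**Step 2: measure the jumps.** For a signed measure $S$, let $q_-$ be the cubic whose integrals over the four cells in $[b_j-4h,b_j)$ equal their $S$-masses. Define $q_+$ in the same way on $[b_j+2h,b_j+6h)$. Put

$$\Lambda_j(S)=\big((q_+-q_-)^{(r)}(b_j)\big)_{r=0}^3.$$

Let $\Theta_j=[\frac14,4]\times[b_j,b_j+2h]\times[\frac12,2]\times[-1,1]$. For $\vartheta=(w,\xi,\omega,\alpha)\in\Theta_j$, let $S_\vartheta$ be $w$ times the law (1), and define

$$H(x)=-\frac{2w}{\omega}\sinh\Big(\frac x\omega\Big)\Phi\Big(\frac{\alpha x}\omega\Big),\qquad J_j(\vartheta)=\big(H^{(r)}(b_j-\xi)\big)_{r=0}^3.$$

**Step 3: iterate.** Start from any $\vartheta_j^{(0)}\in\Theta_j$. Choose $\vartheta_j^{(t+1)}$ on a grid of mesh $1/n$ in $\Theta_j$ so that $J_j(\vartheta_j^{(t+1)})$ is closest to

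$$J_j(\vartheta_j^{(t)})+\Lambda_j\Big(p\hat P-\sum_kS_{\vartheta_k^{(t)}}\Big). \tag{9}$$

Stop after $\lceil\log_2n\rceil$ iterations, and set $\hat\pi_j=w_j/\sum_kw_k$.

## DISCUSSION

The singularity that makes the SLN likelihood non-smooth also lets each component be read off separately. Once the locations are slightly separated, small scales and large skewness cost no additional observations.

A condition on the locations is needed. The equal mixture of $f(\cdot\,;\xi,\Sigma,\eta)$ and $f(\cdot\,;\xi,\Sigma,-\eta)$ is $f(\cdot\,;\xi,\Sigma,0)$, so shared locations can destroy identifiability. Separating the scales instead does not give a polynomial bound. To see this, take centred Laplace laws with scales $1+k/K$, $0\le k\le2m$, and split them into even and odd $k$ with the weights used in the proof of Theorem 2. The two mixtures are within $O_m(K^{-2m})$ in total variation, because the density is a smooth $L^1$-valued function of its scale.

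The exponent in Theorem 1 is large, and we have not optimized it. The theorem establishes tractability in the real-arithmetic model. It does not provide a practical replacement for EM, and it does not compute the penalized maximum likelihood estimator. The exponent must grow with $\nu$: inequality (15) below forces $C(\nu)\ge2m$ for every integer $m<\nu$, since then $ER^{-2m}<\infty$. We have found the sharp rate only in the bounded univariate setting of Theorem 3.

## APPENDIX

### Proof of Lemma 1

Since $\Phi(z)+\Phi(-z)=1$, the skewing factor does not change the expectation of an even function. This gives the law of $|X_k|$ and the formula for $\operatorname{Re}\varphi_k$.

The density (2) is a mixture, over $R$, of multivariate skew-normal densities. Their projections are skew-normal, because $E\Phi(x+bZ_1)=\Phi(x/\sqrt{1+b^2})$. Hence $g$ is a mixture of densities $2s^{-1}\phi(x/s)\Phi(ax/s)$ with $s>0$ and $a\in\mathbb R$. With $z=x/s$,

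$$x^{m+1}\frac{d^m}{dx^m}\{s^{-1}\phi(x/s)\Phi(ax/s)\}=\sum_{i=0}^m\binom mi z^{i+1}\phi^{(i)}(z)\,(az)^{m-i}\Phi^{(m-i)}(az).$$

Every term is bounded uniformly in $z$ and $a$. Averaging proves (4). ∎

### Proof of Lemma 2

The bound (4) is invariant under rescaling, so take $b=0$ and $h=1$.

In (a), the quantity to be bounded is the Fourier transform at $L$ of $\chi(z)g(z-\mu_k)$. In (b), it is that of $\{\chi(z)-1\}g(z-\mu_k)$. In each case $|z-\mu_k|\ge1$ on the support of the function. By (4), the function and its derivatives vanish at infinity, and its $M$th derivative has $L^1$ norm at most $C_M$. Integrating by parts $M$ times proves (a) and (b).

The function $e^{iLz}\chi(z)$ has total variation at most $6L+2$. One integration by parts proves (c). ∎

### Proof of Lemma 3

Put $\theta_r=\arctan(r\tan\theta)$. Then

$$\min(r,r^{-1})\le\frac{\partial\theta_r}{\partial\theta}=\frac{r}{\cos^2\theta+r^2\sin^2\theta}\le\max(r,r^{-1}).$$

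Let $Z_0$ be another independent standard normal variable. Given $R=r$, the total variation distance is

$$E\,|\Phi(r\tan\theta\;e^TZ)-\Phi(r\tan\theta'\;e'^TZ)|.$$

This is at most the probability that $(Z,Z_0)$ has inner products of opposite signs with the unit vectors $(e\sin\theta_r,-\cos\theta_r)$ and $(e'\sin\theta_r',-\cos\theta_r')$. That probability is their angle divided by $\pi$, which is at most $|e-e'|+|\theta_r-\theta_r'|$. Since $E\max(R,R^{-1})<\infty$, we obtain (5).

The density $2\phi_d(z)\Phi(a^Tz)$ has moment generating function $2e^{|t|^2/2}\Phi(a^Tt/\sqrt{1+|a|^2})$ [17]. Analytic continuation gives

$$T_{e,\theta}(t)=\sqrt{2/\pi}\;E\Big[\exp(-R^2|t|^2/2)\int_0^{R\sin\theta_R\,e^Tt}\exp(x^2/2)\,dx\Big]. \tag{10}$$

The left side of (6) is therefore at least

$$\sqrt{2/\pi}\,|e^Tt|\;E\big[R\exp(-R^2|t|^2/2)(\sin\theta_R-\sin\theta_R')\big].$$

For $0\le y\le x\le\pi/2$ we have $\sin x-\sin y\ge1-\cos(x-y)\ge(x-y)^2/3$. Put $r_0=1/(1+|t|)$ and restrict the expectation to $r_0/2\le R\le r_0$. This event has probability at least $cr_0^{2\nu}$, and on it $\theta_R-\theta_R'\ge R(\theta-\theta')$. This proves (6). ∎

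### Proof of Lemma 4

Let $\delta$ be the distance between the distribution functions. Suppose that $B$ is large and $\delta\le B^{-3\gamma-4}$. Apply Lemma 2 with $L=B$ and $M\ge3\gamma+3$. The errors total less than $B^{-3\gamma-2}$, which gives two facts.

(i) Every $B$-flagged interval contains some $\mu_k$.

(ii) The interval is $B$-flagged if $\pi_j\ge1/B$, $|b-\mu_j|\le h$, $h\ge\sigma_j/B^2$, and $|\mu_k-\mu_j|\ge5h$ for all $k\ne j$.

For (ii) we used Lemma 1 and Condition 3, which give

$$\pi_j|\varphi_j(B/h)|\ge B^{-1}e^{-1/2}P(R\le B^{-3})\ge cB^{-3\gamma-1}.$$

*Part (a).* If $\pi_j\ge1/B$, each of the sets

$$\{z:|z-\mu_j|\le\sigma_j/(4B)\},\qquad\{z:\sigma_j\le|z-\mu_j|\le2\sigma_j\} \tag{11}$$

has $Q$-mass at least $cB^{-\gamma-1}>4\delta$. Each therefore contains a data point. These two points give a candidate with $|b-\mu_j|\le h$ and $\sigma_j/(2B)\le h\le3\sigma_j/B$. By (ii), there is a flagged interval $I_j\ni\mu_j$ of length at most $24\sigma_j/B$.

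The interval $I_j$ meets a kept interval $I_j'$ that is no longer than itself. Every point of $I_j'$ is within $48\sigma_j/B$ of $\mu_j$. By (i) and the separation, $I_j'$ contains $\mu_j$ and no other location. Thus $I_1',\dots,I_p'$ are distinct and cover all the locations. By (i), no further interval can be kept. The centre of $I_j'$ is within $12\sigma_j/B$ of $\mu_j$.

*Part (b).* Take the constant of the lemma large enough that (i) and (ii) hold with $B'$ in place of $B$. A grid point nearest to $\mu_j$ is then flagged. Every flagged interval in the search range contains $\mu_j$, so $|b-\mu_j|\le4B^{-M-1}$.

Lemmas 1 and 2 now give, for $l=1,2$,

$$\operatorname{Re}\Psi_{\hat Q}(b,1,lB)=\pi_j(1+l^2B^2\sigma_j^2)^{-\nu}+O_M(B^{-M}).$$

Without the remainder, (7) returns $\pi_j$ and $\sigma_j^2$ exactly, and $4x_1-x_2=3\pi_j^{-1/\nu}\ge3$. The main terms are at least $B^{-1}(5B^4)^{-\nu}$. Hence there is a constant $C'$, depending on $\nu$ but not on $M$, such that (7) magnifies errors smaller than $B^{-C'}$ by a factor of at most $B^{C'}$. Taking $M\ge C'+2$ and $B$ large completes the proof. ∎

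### Proof of Theorem 1

Let $\delta=K^{-C_0}$. Choose $C_0=C_0(\nu)$ so that $\delta\le\varepsilon$ and $\delta$ is small enough for Lemma 4 with both $B=K^9$ and $B=B_1$.

Before contamination, the Vapnik–Chervonenkis inequality [18] bounds the probability that the empirical and true masses of some half-space differ by more than $x$ by $8(n+1)^{d+1}e^{-nx^2/32}$. Contamination changes each mass by at most $K^{-C}$. For large $C$, with probability at least $1-K^{-2}$, the empirical law $\hat P$ of the data therefore satisfies

$$|\hat P(H)-P_G(H)|\le\delta\quad\text{for every half-space }H. \tag{12}$$

Fix such data. Since (12) covers all directions, it also covers directions chosen from the data.

**Analysis of Step 1.** With probability at least $1-K^{-2}$ we have $|u|\le K^2$ and

$$|u^T(\xi_j-\xi_k)|\ge K^{-4}|\xi_j-\xi_k|\qquad\text{for all }j\ne k.$$

Condition 2 then gives $|\mu_j-\mu_k|\ge K^{-7}\max(\sigma_j,\sigma_k)$. By Lemma 4(a), Step 1 finds $p$, and $|\hat\mu_j-\mu_j|\le12K^{-9}\sigma_j$.

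In particular, the estimated gaps are within a factor of two of the true gaps. By (11), the projected sample has range at least $\sigma_j/2$. Hence $D_j\ge K^{-7}\sigma_j/2$, and $|\mu_k-\mu_j|\ge D_j/2$ for $k\ne j$. For large $K$ this gives

$$|a^T(\xi_k-\xi_j)|\ge30N\ \ (k\ne j),\qquad |a^T\xi_j-b_0|\le\tfrac12,\qquad (a^T\Sigma_ja)^{1/2}\le120NK^7. \tag{13}$$

**The medians in Step 2.** By (13) and Lemma 4(b), the call at $x=0$ succeeds. Thus $|\hat\pi_j-\pi_j|\le\varepsilon$.

Suppose that $|v^T(\xi_j-\zeta)|$ and $(v^T\Sigma_jv)^{1/2}$ are both at most $1/(2N)$. Call an integer $x\in[-N,N]$ *bad* if $a+xv=0$, or if

$$|(a+xv)^T(\xi_k-\xi_j)|<10\qquad\text{for some }k\ne j.$$

If an index $k$ produces a bad integer, then (13) forces $|v^T(\xi_k-\xi_j)|>(30N-10)/N\ge20$. That index therefore produces only one. So there are at most $p\le K$ bad integers, however large $v$ is.

At every other integer in $[-N,N]$, the hypotheses of Lemma 4(b) hold. For at least $K+1$ of the $2K+1$ values of $x$ in (8), neither $x$ nor $-x$ is bad. The two medians consequently have errors at most $1/B_1$ and $2/B_1$.

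**The rounds in Step 2.** We show that every round starts with

$$\Sigma_j\preceq A,\qquad |A^{-1/2}(\xi_j-\zeta)|\le1. \tag{14}$$

Put $r_0=\max_i|Y_i|$. In every unit direction, the two data points supplied by (11) give $\sigma_j\le4r_0$ and $|\mu_j|\le2r_0$. So (14) holds initially.

Under (14), each vector $v$ used in the round meets the assumptions just made. Every entry of $A^{-1/2}(\xi_j-\zeta)$ and of $A^{-1/2}\Sigma_jA^{-1/2}$ is therefore estimated to within $48N^2/B_1$. Since $48N^2d/B_1\le\varepsilon$,

$$|A^{-1/2}(\zeta'-\xi_j)|\le\varepsilon,\qquad \|A^{-1/2}(\Sigma'-\Sigma_j)A^{-1/2}\|_F\le\varepsilon.$$

The new matrix $A'=\Sigma'+2\varepsilon A$ satisfies $A'\succeq\Sigma_j+\varepsilon A$, so (14) is preserved.

If the algorithm does not stop, all eigenvalues of $A^{-1/2}A'A^{-1/2}$ are at most $1+3\varepsilon$, and one is at most $1/4+2\varepsilon$. As $\varepsilon\le1/(20d)$, we get $\det A'\le\frac12\det A$. Since $\det A\ge\det\Sigma_j$ throughout, there are at most $1+d\log_2(16\kappa^2)$ rounds.

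At the last round, $\Sigma_j\succeq(1/4-\varepsilon)A\succeq A/5$. The location and scale errors in the theorem are therefore at most $5\varepsilon$.

**Reduction to a standardized component.** The family (2) and the bound (12) are preserved by invertible affine maps. Work in the coordinates $\hat\Sigma_j^{-1/2}(y-\hat\xi_j)$. There,

$$|\xi_j|+\|\Sigma_j-I_d\|_F\le C\varepsilon,\qquad |\xi_k|\ge1/(2K)\ \ (k\ne j),$$

where the second bound follows from Condition 2. Write $\eta_j=e\tan\theta$.

We claim that $\mathrm{TV}(f_j,F_{e,\theta})\le C\varepsilon$. Given $R$, Pinsker's inequality bounds the distance between the two normal kernels by $C\varepsilon(1+R^{-1})$, and $ER^{-1}<\infty$. For the skewing factors, note that $e^T(RZ)$ has a bounded density, and that

$$\int|\Phi(s(x-y))-\Phi(sx)|\,dx\le|y|\qquad\text{for every }s\ge0.$$

This proves the claim. We may thus replace component $j$ by $F_{e,\theta}$, at the price of replacing $\delta$ in (12) by some $\delta'\le C\varepsilon$.

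For $B\ge K$, call $u$ *$B$-regular* if $|u|\le B$, $|e^Tu|\ge1/B$, and $|u^T\xi_k|\ge4/B$ for all $k\ne j$. A standard normal vector fails to be $B$-regular with probability at most $10K^2/B$.

Let $u$ be $B$-regular. Lemma 2 bounds $|\hat T_B(u)-T_{e,\theta}(B^2u)|$ by $2B(C_MB^{-M}+8B\delta'+\varepsilon)$. Taking $M\ge\beta+5$, and also using (6), we obtain two facts.

(I) If $\delta'+\varepsilon\le B^{-\beta-6}$, then $|\hat T_B(u)-T_{e,\theta}(B^2u)|\le B^{-\beta-3}$.

(II) For $\theta_1\le\theta_2$, we have $\operatorname{sgn}(e^Tu)\{T_{e,\theta_2}(B^2u)-T_{e,\theta_1}(B^2u)\}\ge B^{-\beta}(\theta_2-\theta_1)^2$.

**Analysis of Step 3.** Fact (I) applies with $B=B_2$. Suppose first that $\theta\ge1/B_2$. Since $T_{e,0}=0$, facts (I) and (II) give $\operatorname{sgn}\hat T_{B_2}(u)=\operatorname{sgn}(e^Tu)$ for every $B_2$-regular $u$.

Now $E[u\operatorname{sgn}(e^Tu)]=\sqrt{2/\pi}\,e$. By the Cauchy–Schwarz inequality, the irregular vectors change this expectation by at most $CKB_2^{-1/2}$. By Chebyshev's inequality, the average is within $K^2B_2^{-1/2}$ of its expectation with probability at least $1-K^{-3}$. On this event $|\hat e-e|\le CK^2B_2^{-1/2}$, and (5) gives

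$$\mathrm{TV}(F_{e,\theta},F_{\hat e,\theta})\le CK^2B_2^{-1/2}\le B_3^{-\beta-7}.$$

If $\theta<1/B_2$, the same bound holds for every $\hat e$, because both laws are within $C/B_2$ of the symmetric law.

**Analysis of Step 4.** Replace component $j$ by $F_{\hat e,\theta}$. This increases $\delta'$ by at most $B_3^{-\beta-7}$, so (I) and (II) apply with $B=B_3$ and with $\hat e$ in place of $e$. The new vector $u$ is $B_3$-regular with probability at least $1-K^{-3}$.

By (5), $T_{\hat e,\theta}(t)$ is $C$-Lipschitz in $\theta$, uniformly in $t$. The minimizing grid point therefore satisfies

$$|T_{\hat e,\hat\theta}(B_3^2u)-T_{\hat e,\theta}(B_3^2u)|\le CB_3^{-\beta-3}.$$

By (II), $|\hat\theta-\theta|\le CB_3^{-3/2}$. Using (5) and adding the two replacement errors gives $\mathrm{TV}(\hat f_j,f_j)\le1/K$.

**Probability and cost.** The total failure probability is at most $2K^{-2}+2pK^{-3}\le1/K$.

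All tuning parameters are bounded by fixed powers of $K$. Each call to Scan, Read or $\hat T_B$ therefore has polynomial cost. To evaluate (10), discard $R\notin[K^{-C},K^C]$, which has negligible probability, and use Riemann sums. For regular $u$, the remaining integrand, the limits of integration and their derivatives are bounded by a power of $K$, so polynomially many nodes suffice. The bound on the number of rounds now gives the stated running time. ∎

### Proof of Theorem 2

*Part (a).* The bound (12) and the analysis of Step 1 used only Condition 3. That step finds $p$ in a number of operations polynomial in $n$.

*Part (b).* Fix an integer $m\ge1$ and $\Delta>0$. Give the location $k\Delta$ the weight $2^{1-2m}\binom{2m}{k}$, for $0\le k\le2m$. Let $G$ use the even $k$ and $G'$ the odd $k$, with unit scales and zero skewness. These mixtures have $m+1$ and $m$ components.

Given $R$, the difference of their densities is a multiple of the $2m$th finite difference, with step $\Delta$, of the $N(0,R^2)$ density. Hence

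$$\mathrm{TV}(f_G,f_{G'})\le E\min\{1,C_m(\Delta/R)^{2m}\}. \tag{15}$$

If Condition 3 fails, there are arbitrarily small $r$ with $P(R\le r)\le r^{2m}$. Take $\Delta=r^2$ and $K=\lceil3/r^2\rceil$. For small $r$, both mixtures belong to $\Gamma_K$, and their locations differ by at least $3/K$. Splitting (15) at $R=r$ gives

$$\mathrm{TV}(f_G,f_{G'})\le(1+C_m)r^{2m}\le C_m'K^{-m}.$$

The distance between the samples is at most $n$ times this bound. Taking $m>C+1$ completes the proof. ∎

### Proof of Theorem 3

All constants here are absolute. Those used to choose $c_0$ do not depend on $c_0$. The loss of our estimator is bounded, so for the upper bound we may assume $\rho\le1$. Write $P=P_G$.

**Finding the kinks.** The distributional second derivative of $f_G$ is a bounded function minus point masses $\pi_j\omega_j^{-2}\ge1/(16p)$ at the $\xi_j$. Let $s_3$ be the quadratic B-spline density on $[-1,2]$, which is at least $1/2$ on $[0,1]$. Then

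$$P(E_{i-1})-2P(E_i)+P(E_{i+1})=h^2\int s_3(y/h-i)\,df_G'(y).$$

The bounded part contributes at most $Ch^3\le h^2/(200p)$ in absolute value when $c_0$ is small. A location in $E_i$ contributes at most $-h^2/(32p)$.

Suppose that every cell used in Step 1 has empirical error at most $h^2/(400p)$. Then each cell containing a location is marked, and only these cells and their neighbours can be marked. Thus there are $p$ runs, and $b_j\le\xi_j<b_j+2h$.

Since $P(E_i)\le2h$, Bernstein's inequality bounds the probability that this event fails by

$$Ch^{-1}\exp(-cnh^3/p^2)\le C\Delta^{-1}\exp\{-c/(\rho^2\Delta^4)\}\le C\rho.$$

We work on this event for the rest of the upper bound.

**Error of the cubic fits.** A cubic is determined by its integrals over four disjoint cells. Let $v$ be a smooth function. By Taylor's theorem and rescaling, the cubic fitted to either set of four cell integrals of $v$ has $r$th derivative at $b_j$ within $Ch^{4-r}\sup|v^{(4)}|$ of $v^{(r)}(b_j)$, for $r\le3$.

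The density of $S_\vartheta$ has two branches, one on each side of $\xi$. Both extend smoothly in $(y,\vartheta)$, and the right branch minus the left branch is $H(y-\xi)$. If $\vartheta\in\Theta_j$, the two fits in $\Lambda_j$ use different branches. If $\vartheta\in\Theta_k$ with $k\ne j$, they use the same branch. Therefore, for $\vartheta,\vartheta'\in\Theta_k$,

$$\big|\Lambda_j(S_\vartheta-S_{\vartheta'})-1_{\{j=k\}}\{J_j(\vartheta)-J_j(\vartheta')\}\big|\le Ch|\vartheta-\vartheta'|. \tag{16}$$

**Inverting the jumps.** Direct differentiation gives

$$H(0)=0,\qquad H'(0)=-\frac{w}{\omega^2},\qquad H''(0)=-\frac{4\phi(0)w\alpha}{\omega^3},\qquad H'''(0)=-\frac{w}{\omega^4}.$$

On our parameter range, $\psi=(w,\omega,\alpha)$ is a Lipschitz function of the last three values.

Let $\vartheta,\vartheta'\in\Theta_j$ and $D=|J_j(\vartheta)-J_j(\vartheta')|$. For $|x|\le2h$ we have $|H'(x)|\ge c$ and $|\partial_\psi H(x)|\le Ch$. The first coordinate of $J_j$ therefore gives

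$$|\xi-\xi'|\le C(D+h|\psi-\psi'|).$$

The other three coordinates give

$$|\psi-\psi'|\le C(D+|\xi-\xi'|+h|\psi-\psi'|).$$

For small $c_0$, these combine to

$$|\vartheta-\vartheta'|\le C|J_j(\vartheta)-J_j(\vartheta')|. \tag{17}$$

**Contraction.** Let $\vartheta_j=(p\pi_j,\xi_j,\omega_j,\alpha_j)$, so that $pP=\sum_kS_{\vartheta_k}$. Put $e_t=\max_j|\vartheta_j^{(t)}-\vartheta_j|$. Let $W$ be the largest empirical error among the cells contained in $\bigcup_j[\xi_j-6h,\xi_j+6h]$. This is a nonrandom family of at most $12p$ cells, and it includes every cell used by the $\Lambda_j$.

By (16), the vector (9) is within $Cph^{-4}W+Cph\,e_t$ of $J_j(\vartheta_j)$. By (17),

$$e_{t+1}\le Cph^{-4}W+Cph\,e_t+C/n.$$

Since $ph\le c_0$, we can make the coefficient of $e_t$ at most $1/2$. The final error is then at most $Cph^{-4}W+C/n$. Normalizing the weights changes it by at most a constant factor.

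As $nh\ge c\log p$, Bernstein's inequality gives $EW\le C\sqrt{h\log p/n}$. The risk is therefore at most $C\rho$.

**Lower bound.** Put $\xi_j=(j-1)\Delta$, and form $m=\lfloor p/5\rfloor$ blocks of five consecutive components. Give each remaining component weight $1/p$ and scale 1. For all components take $\alpha_j=\omega_j/2$.

Let $0<t\le1/5$. A block in state $s\in\{-1,1\}$ gives its $k$th component, $k=0,\dots,4$, the parameters

$$\omega^2=1+(-1)^kst,\qquad \pi=\frac{5}{16p}\binom4k\omega^2.$$

The block has total weight $5/p$ in either state. Let $G_0$ have all blocks in state 1, and obtain $G_l$ by reversing block $l$. All these mixtures lie in $\mathcal G(p,\Delta)$. Any two of them differ by at least $ct$ in each of the scale, skewness and weight terms of the loss.

Put $\omega_\pm=\sqrt{1\pm t}$. The difference $f_{G_0}-f_{G_l}$ is $5/(16p)$ times a translated fourth finite difference, with step $\Delta$, of

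$$v(x)=\Phi(x/2)\big(\omega_+e^{-|x|/\omega_+}-\omega_-e^{-|x|/\omega_-}\big).$$

The terms in $|x|$ cancel, so $v\in C^2$. Its distributional fourth derivative is a point mass of size $O(t)$ at zero plus a function $v_4$, where

$$|v_4(x)|\le Cte^{-3x/4}\ \ (x>0),\qquad |v_4(x)|\le Cte^{-x^2/8}\ \ (x<0).$$

A fourth difference equals $\Delta^4$ times the convolution of the fourth derivative with a B-spline probability density. That density has support of length $4\Delta$ and is bounded by $1/\Delta$. The point mass therefore contributes $O(t\Delta^3)$ on an interval of length $4\Delta$ inside $[0,1]$. The remainder is $\Delta^4$ times an average of translates $v_4(y-z)$ with $z\in[0,1]$.

Components of scale $\omega_+$ carry at least a quarter of the weight of $G_0$. Hence $f_{G_0}(y)\ge ce^{-y}$ for $y\ge0$, and $f_{G_0}(y)\ge ce^{-y^2/6}$ for $y<0$. It follows that $\int v_4(y-z)^2/f_{G_0}(y)\,dy\le Ct^2$ uniformly in $z\in[0,1]$. By Jensen's inequality,

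$$\mathrm{KL}(f_{G_l},f_{G_0})\le\int\frac{(f_{G_l}-f_{G_0})^2}{f_{G_0}}\le\frac{Ct^2(\Delta^7+\Delta^8)}{p^2}.$$

Take $t=c_1\min(1,\rho)$. The divergences between the $n$-samples are then at most $Cc_1^2\log p$.

If $m\ge2$ and $c_1$ is small, this is at most $(\log m)/10$. Fano's inequality [19, Theorem 2.5] then bounds the maximal error probability of any test among $G_0,\dots,G_m$ below by a positive constant. If $m=1$, the divergence is bounded, and the two-point inequality [19, Theorem 2.2] gives the same conclusion. The minimax risk for each of the three terms is therefore at least $ct$. ∎

## REFERENCES

1. Azzalini A. A class of distributions which includes the normal ones. Scandinavian Journal of Statistics 1985; 12: 171–178.
2. Doğru FZ, Arslan O. Parameter estimation for mixtures of skew Laplace normal distributions and application in mixture regression modeling. Communications in Statistics – Theory and Methods 2017; 46.
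3. Wu W, Yang X. Penalized maximum likelihood estimator for finite Skew-Laplace-Normal mixtures. Tobacco Regulatory Science 2021; 7(4-1): 776–787.
4. Kotz S, Kozubowski TJ, Podgórski K. The Laplace Distribution and Generalizations. Boston: Birkhäuser 2001.
5. Kalai AT, Moitra A, Valiant G. Efficiently learning mixtures of two Gaussians. Proceedings of STOC 2010.
6. Moitra A, Valiant G. Settling the polynomial learnability of mixtures of Gaussians. Proceedings of FOCS 2010.
7. Bakshi A, Diakonikolas I, Jia H, Kane DM, Kothari PK, Vempala SS. Robustly learning mixtures of k arbitrary Gaussians. Proceedings of STOC 2022.
8. Diakonikolas I, Kane DM, Stewart A. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. Proceedings of FOCS 2017.
9. Nguyen H, Le D, Rinaldo A, Ho N. Separation-dependent minimax rates for finite location-scale Gaussian mixtures. arXiv:2612.46005.
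10. Qiao M, Guruganesh G, Rawat AS, Dubey A, Zaheer M. A Fourier approach to mixture learning. Advances in Neural Information Processing Systems 2022.
11. Kalavasis A, Kothari PK, Li S, Zampetakis M. Learning mixture models via efficient high-dimensional sparse Fourier transforms. arXiv:2601.05157.
12. Hörmander L. The Analysis of Linear Partial Differential Operators I. Berlin: Springer 1983.
13. Baranowski R, Chen Y, Fryzlewicz P. Narrowest-over-threshold detection of multiple change points and change-point-like features. Journal of the Royal Statistical Society B 2019; 81: 649–672.
14. Kamath G, Li J, Singhal V, Ullman J. Privately learning high-dimensional distributions. Proceedings of COLT 2019.
15. Plan Y, Vershynin R. Robust 1-bit compressed sensing and sparse logistic regression: a convex programming approach. IEEE Transactions on Information Theory 2013; 59: 482–494.
16. Müller HG. Change-points in nonparametric regression analysis. Annals of Statistics 1992; 20: 737–761.
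17. Azzalini A, Dalla Valle A. The multivariate skew-normal distribution. Biometrika 1996; 83: 715–726.
18. Devroye L, Györfi L, Lugosi G. A Probabilistic Theory of Pattern Recognition. New York: Springer 1996.
19. Tsybakov AB. Introduction to Nonparametric Estimation. New York: Springer 2009.
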